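# Approximate Kernel Selection with Optimal Criterion-Driven Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel selection by the regularized empirical error $\mu y^{\mathrm T}(K+\mu lI)^{-1}y$ becomes affordable when only some columns of the $l\times l$ kernel matrix are read. It has been proposed that the labels should guide the choice of these columns. We determine how much this can help. We assume bounded labels, a bounded diagonal and polynomial eigenvalue decay with exponent $a\ge1$, where $a=1$ imposes no decay. For every sufficiently small additive error, we find the worst-case number of columns needed to estimate the criterion, up to factors depending only on $a$. Let $d=\mu^{-1/a}$, and let the number $c$ of columns lie between a large multiple of $d$ and a small fraction of $l$. Substituting a Nyström matrix into the criterion has optimal error of order $(d/c)^a$, however the columns are chosen. Any estimator with label-blind sampling has error at least of order $(d/c)^a\sqrt{d/c}$, and this is attained. With criterion-driven sampling, the optimal error is of order $(d/c)^a/\sqrt c$. The labels are thus worth a factor of order $\sqrt d$. The optimal algorithm runs in polynomial time and combines a recursive correction of the Nyström approximation with residual-driven resampling.

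## Introduction

The performance of a kernel method depends on its kernel, which is usually chosen by evaluating a criterion on each candidate. Exact evaluation reads the whole kernel matrix. Approximate kernel selection reads only a part of it, and approximate consistency measures how fast the resulting error vanishes (Ding and Liao 2014).

Ding et al. (2019) argued that Nyström methods are poorly adapted to this task because their sampling ignores the criterion. They introduced a label-dependent sampling distribution for the regularized empirical error. With a constant fraction of the columns, fixed regularization and an eigen-gap assumption, their error bound tends to zero more slowly than $l^{-1/2}$. That bound does not decide the question behind their proposal. Can criterion-driven sampling achieve something that no task-independent sampling can, and what is the best it can achieve?

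In this paper, we answer both parts of the question with matching upper and lower bounds. For bounded kernels and labels with no spectral assumption, and for small errors $\varepsilon\le\sqrt\mu$, the worst-case numbers of columns have the following orders, capped at $l$.

| Method | Columns | Example: $\mu=l^{-1/2}$, $\varepsilon=l^{-1/4}$ |
|---|---|---|
| Nyström plug-in, any sampling | $\mu^{-1}\varepsilon^{-1}$ | $l^{3/4}$ |
| Label-blind sampling, any estimator | $\mu^{-1}\varepsilon^{-2/3}$ | $l^{2/3}$ |
| Criterion-driven sampling, any estimator | $\mu^{-2/3}\varepsilon^{-2/3}$ | $l^{1/2}$ |

Criterion-driven sampling therefore gives a polynomial gain. To obtain it in the worst case, one must also stop substituting the Nyström matrix into the criterion.

Our contributions are as follows. First, we remove almost all of the Nyström bias while enlarging the sample by only a constant factor. Second, we reduce the variance by resampling columns at rates set by the squared residuals, in a way that preserves the law of the sample. Third, we prove matching lower bounds against adaptive methods in each of the three classes. Finally, the characterization covers every polynomial rate of eigenvalue decay and all sufficiently small errors, with no logarithmic gaps.

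## Related Work

The Nyström method (Williams and Seeger 2000) is well understood as a tool for prediction (Bach 2013; Rudi, Camoriano, and Rosasco 2015). The strongest earlier column guarantee we know for the criterion follows from ridge leverage score sampling (Musco and Musco 2017). Making the spectral error at most $\varepsilon\mu l$ gives our plug-in upper bound up to a logarithm, so that bound serves mainly as a baseline.

Labels or residuals have guided low-rank factorization (Bach and Jordan 2005), sketched ridge solvers (Ma, Li, and Drineas 2026) and the acquisition of noisy kernel entries (Xu et al. 2026). Kernel query lower bounds are known for producing a predictor or its coefficients (Cesa-Bianchi, Mansour, and Shamir 2015; Fernández, Woodruff, and Yasuda 2019). Estimating the optimal value is a different task. Kong and Valiant (2018) showed that, under distributional assumptions, it can need fewer examples than learning.

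Several of our tools have precedents. Random corrections to a low-rank approximation appear in Hutch++ (Meyer et al. 2021), and leave-one-out reuse of a sample appears in XTrace (Epperly, Tropp, and Webber 2024). Our recursion over subsets resembles color-coding (Alon, Yuster, and Zwick 1995). Lemma 3 uses a leave-one-out argument of the kind in Mourtada and Rosasco (2022), and Lemma 5 uses the variance inequality of Kipnis and Varadhan (1986). The extrapolation step uses Chebyshev rational functions (Borwein and Erdélyi 1995), in the spirit of Wu and Yang (2019). Our last lower bound is inspired by Forrelation (Aaronson and Ambainis 2018; Bansal and Sinha 2021), although its proof does not use those results.

## Notations and Preliminaries

We write $[l]=\{1,\dots,l\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. The eigenvalues $\lambda_j(K)$ are in descending order. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the exponent $a$ introduced below.

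We use the following matrix Bernstein inequality (Tropp 2015, Theorem 7.7.1). Let $X_x$ be independent centered symmetric matrices with $X_x\preceq LI$ and $\sum_x\mathbb EX_x^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,

$$\mathbb P\Big(\lambda_1\Big(\sum_xX_x\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).\tag{1}$$

## Approximate Kernel Selection

For a kernel matrix $K=\Phi\Phi^{\mathrm T}$ and labels $y\in\mathbb R^l$, the criterion is

$$\mathcal C(K)=\mu y^{\mathrm T}(K+\mu lI)^{-1}y=\min_w\ \frac1l\|\Phi w-y\|^2+\mu\|w\|^2.\tag{2}$$

An instance is *admissible* if it satisfies two assumptions.

**Assumption 1.** $K\succeq0$, and $K_{xx}\le1$ and $|y_x|\le1$ for all $x\in[l]$.

**Assumption 2.** For a known $a\ge1$, we have $\sum_{j>r}\lambda_j(K)\le l\,r^{1-a}$ for all integers $r\ge1$.

For $a=1$, Assumption 2 follows from Assumption 1. Put $d=\mu^{-1/a}$. Splitting the spectrum at $r=\lceil d\rceil$ shows that, for $\mu\le1$, the effective dimension satisfies

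$$\operatorname{tr}\big(K(K+\mu lI)^{-1}\big)\le r+r^{1-a}/\mu\le3d.\tag{3}$$

**Definition 1.** A *column method* is a randomized algorithm that is given $y$, the parameters and the diagonal of $K$. It reads columns of $K$ adaptively and outputs a number $\hat{\mathcal C}$.

- It is *label-blind* if the columns are chosen without access to $y$. The output may use $y$ in any way.
- It is a *plug-in method* if $\hat{\mathcal C}=\mathcal C(K_{\cdot S}K_{SS}^\dagger K_{S\cdot})$, where $S$ is the set of columns read. The choice of $S$ may use $y$.

Let $c_{\rm all}$ be the least worst-case number of columns with which a column method achieves $\mathbb P(|\hat{\mathcal C}-\mathcal C(K)|\le\varepsilon)\ge2/3$ on every admissible instance. Define $c_{\rm blind}$ and $c_{\rm plug}$ in the same way for the two subclasses.

Truncating the rank of a Nyström matrix lowers it in the semidefinite order and can only increase the error. Our plug-in lower bound therefore also covers the algorithm of Ding et al. (2019).

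## Criterion-Driven Approximate Kernel Selection

In this section, we construct the algorithm and then state its optimality. It has an integer parameter $n\ge2$ and reads $O(n)$ columns.

**Reduction.** If $a>1$, run $n$ steps of randomly pivoted Cholesky (Deshpande et al. 2006; Chen et al. 2025). Each step reads a column with probability proportional to the diagonal of the current Nyström residual. By Lemma 1 in Appendix A, with probability at least $0.99$ the final residual $R$ has trace at most $\tau l$, where $\tau=C_an^{1-a}$. If $a=1$, take $R=K$ and $\tau=1$.

Next we even out the residual diagonal. Put $\nu_x=\max\{1,\lceil R_{xx}/\tau\rceil\}$, so that $\sum_x\nu_x\le2l$. Let $J\in\mathbb R^{2l\times l}$ have columns with disjoint supports, column $x$ having $\nu_x$ entries equal to $\nu_x^{-1/2}$. Replace

$$(K,\ y,\ l,\ \mu)\quad\text{by}\quad\big(JKJ^{\mathrm T}/\tau,\ Jy,\ 2l,\ \lambda_*=\mu/(2\tau)\big).$$

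Since $J^{\mathrm T}J=I$, this halves the criterion and preserves the effective dimension. Each new column is obtained from one old column. The whole reduction is label-blind.

We keep the letters $K,y,l$ for the reduced problem. Now $|y_x|\le1$ and $K=K_0+\Phi\Phi^{\mathrm T}$, where $K_0\succeq0$ is known and the rows $\phi_x$ of $\Phi$ have norm at most one. We must estimate

$$F(\lambda)=\lambda y^{\mathrm T}(K+\sigma I)^{-1}y,\qquad\sigma=\lambda l,$$

at $\lambda=\lambda_*$.

**Correcting the bias.** Put

$$m=\lceil\tfrac12\log_2n\rceil,\qquad p=\frac n{ml},\qquad q=\frac{80n}l.$$

Draw a base set $S_0$ containing each index independently with probability $q$. Draw $2m$ batches, described by independent Bernoulli$(p)$ variables $\xi_{i,x}$ for $i\in[2m]$ and $x\in[l]$. Let $\Xi_i=\operatorname{diag}(\xi_{i,1},\dots,\xi_{i,l})$. For $A\subseteq[2m]$, define

$$G_A=\sum_{x\in S_0}\phi_x\phi_x^{\mathrm T}+\sum_{i\in A}\Phi^{\mathrm T}\Xi_i\Phi,\qquad Q_A=(I+G_A)^{-1},$$

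$$R_A=\Phi Q_A\Phi^{\mathrm T},\qquad\tilde K_A=K-R_A.$$

The Woodbury formula gives $\tilde K_A=K_0+C(D+I)^{-1}C^{\mathrm T}$. Here $C$ lists the sampled columns of $K-K_0$, with repetitions, and $D$ is their intersection matrix. Thus $\tilde K_A$ is computable from the sample.

For $|A|=m$, let $z_A=\sigma(\tilde K_A+\sigma I)^{-1}y$, the training residual of this approximation. For $|A|>m$, write $A-i=A\setminus\{i\}$ and let

$$z_A=-\frac1{|A|p}(\tilde K_A+\sigma I)^{-1}\sum_{i\in A}R_{A-i}\,\Xi_i\,z_{A-i}.\tag{4}$$

Only sampled columns of $R_{A-i}$ occur here. Batch $i$ estimates what the other batches have missed, and it is reused at every order of correction. The corrected estimate is

$$Z(\xi)=\frac1l\sum_{|A|\ge m}\binom{2m}{|A|}^{-1}y^{\mathrm T}z_A.\tag{5}$$

**Resampling.** The variance of $Z$ can be dominated by a few examples with large residuals. We therefore resample those examples often. For $m\le|A|<2m$, define

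$$w_A=\Big[(2m-|A|)\binom{2m}{|A|}\Big]^{-1},\qquad\pi_A(x)=4^{|A|-m}z_A(x)^2.\tag{6}$$

We redraw $\xi_{i,x}$ from Bernoulli$(p)$ in continuous time, at the state-dependent rate

$$\gamma_{i,x}=\sum_{A\not\ni i,\ |A|\ge m}w_A\,2^{m-|A|}\,\pi_A(x).\tag{7}$$

This rate does not depend on batch $i$, so the original product law of $\xi$ is reversible for the process. The labels determine where new columns are read, while the sample at each fixed time keeps the law required by (4).

**Algorithm 1: Criterion-Driven Estimation**

1. If $40n\ge l$ for the original input, read $K$ and return $\mathcal C(K)$.
2. Perform the reduction, and draw $S_0$ and $\xi$.
3. If $\lambda_*n\ge10$, return $2\,\mathrm{Resample}(\lambda_*,n)$.
4. Otherwise put $\bar\lambda=10/n$ and $k=\lceil2\sqrt{\bar\lambda/\lambda_*}\log(1/\varepsilon)\rceil$.
5. With the nodes $\lambda^{(j)}$ and coefficients $\theta_j$ of Lemma 6, return $2\sum_{j=1}^k\theta_j\,\mathrm{Resample}(\lambda^{(j)},n/k)$. All calls start from the same $S_0$ and $\xi$.

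**Algorithm 2: Resample$(\lambda,s)$**

1. Starting from $\xi$, run the process (7) for time $T=ms/n$.
2. Whenever a bit changes, read its column if necessary and recompute (4)–(7).
3. Return $\hat F=T^{-1}\int_0^TZ(\xi(t))\,dt$.

We abort if the trace bound fails, or if the number of columns or bit changes exceeds a large multiple of $n$. There are only $4^m\le4n$ subsets $A$, so the number of arithmetic operations is polynomial in $l$.

**Theorem 1.** *For every $a\ge1$ there is $\varepsilon_0>0$ such that, under Assumptions 1 and 2, for all $l\ge2$, $0<\mu\le1/2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c_{\rm plug}\asymp\min\{l,\ d\,\varepsilon^{-1/a}\},\qquad c_{\rm blind}\asymp\min\{l,\ d\,\varepsilon^{-2/(2a+1)}\},\qquad c_{\rm all}\asymp\min\{l,\ \Psi\},$$

*where*

$$\Psi=\begin{cases}d\,(\varepsilon\sqrt d)^{-2/(2a+1)},&\varepsilon\le d^{-1/2},\\[4pt] d\,\Big(\dfrac{\log(1/\varepsilon)}{\log d}\Big)^{2/a},&\varepsilon>d^{-1/2}.\end{cases}$$

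*Algorithm 1, with $n$ a sufficiently large multiple of $\Psi$, attains the bound on $c_{\rm all}$.*

The proof is given in the appendices. Inverting the three bounds gives the value of the labels at a fixed budget.

**Corollary 1.** *Let $\mu\le1/2$ and $Cd\le c\le l/C$, where $C$ is large in terms of $a$. The best errors achievable with $c$ columns and probability $2/3$ on all admissible instances are of order*

$$(d/c)^a,\qquad(d/c)^a\sqrt{d/c},\qquad(d/c)^a/\sqrt c$$

*for plug-in, label-blind and unrestricted methods, respectively.*

At $c=Cd$, every label-blind method has constant worst-case error, while Algorithm 1 has error $O(d^{-1/2})$. With fixed $\mu$ and a constant fraction of the columns, as in Ding et al. (2019), its error is of order at most $l^{-3/2}$ without an eigen-gap.

Call a sequence of methods *strongly approximately consistent* if, on every admissible instance, its error is at most $\varepsilon(l)$ with probability at least $2/3$, where $\varepsilon(l)\to0$. Applying Theorem 1 to each fixed $\varepsilon$ gives the following.

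**Corollary 2.** *Let $\mu=\mu(l)\to0$, and let the budget satisfy $c=c(l)\le l/C$. Strong approximate consistency is achievable by plug-in methods, or by label-blind methods, if and only if $c/d\to\infty$. It is achievable by unrestricted methods if and only if $c\,(\log d)^{2/a}/d\to\infty$.*

To select among $N$ admissible kernels, take the median of $O(\log(N/\delta))$ independent estimates for each and return the minimizer. With probability at least $1-\delta$, its criterion is within $2\varepsilon$ of the best.

## Conclusions

We determined the column complexity of the regularized empirical error for bounded labels and bounded kernels with polynomial eigenvalue decay. Between the effective dimension $d$ and a small fraction of $l$, criterion-driven sampling improves on the best label-blind sampling by a factor of order $\sqrt d$. It improves on the best Nyström plug-in by a factor of order $\sqrt c$.

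The results are theoretical, and we have not optimized constants or running time. The lower bounds are worst-case over kernels and use labels in $\{-1,0,1\}$. They do not exclude better rates for a particular family, such as Gaussian kernels in low dimension.

## Appendix A: Proof of the Upper Bounds in Theorem 1

**Lemma 1.** *For $a>1$, the residual after $n$ steps of randomly pivoted Cholesky satisfies $\mathbb E\operatorname{tr}R\lesssim l\,n^{1-a}$.*

*Proof.* Pivoting on $x$ reduces the trace by $(R^2)_{xx}/R_{xx}$, so the expected reduction is $\operatorname{tr}R^2/\operatorname{tr}R$. Let $u=\operatorname{tr}R/l\in(0,1]$, $\nu=1/(a-1)$ and $r=\lceil(2/u)^\nu\rceil$. Since $R\preceq K$, its top $r$ eigenvalues sum to at least $lu/2$. Hence $\operatorname{tr}R^2\ge l^2u^2/(4r)$, and $u$ falls in expectation by at least $u/(4r)\ge c_au^{1+\nu}$.

By Jensen's inequality, the expectations $e_t$ of $u$ satisfy $e_{t+1}\le e_t-c_ae_t^{1+\nu}$. Thus $e_{t+1}^{-\nu}\ge e_t^{-\nu}+c_a\nu$, which proves the claim. ∎

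Markov's inequality now gives the trace bound used in the reduction. The remaining lemmas concern the reduced problem.

**Lemma 2.** *With probability at least $0.99$ over $S_0$, we have $\|R_\emptyset\|\le1/p$.*

*Proof.* Let $\Sigma=\Phi^{\mathrm T}\Phi$. We may assume $\|\Sigma\|\ge1/p$, since otherwise the claim is immediate. Put

$$\psi_x=(\Sigma+I/p)^{-1/2}\phi_x,\qquad X_x=(1-\mathbf 1_{x\in S_0}/q)\,\psi_x\psi_x^{\mathrm T}.$$

As $\|\psi_x\|^2\le p$, inequality (1) applies with $L=p/q=1/(80m)$, $V=L\Sigma(\Sigma+I/p)^{-1}$ and $t=1/2$. Moreover $\operatorname{tr}V/\|V\|\le2pl\le2\cdot4^m$. The failure probability is at most $8\cdot4^me^{-60m/7}<0.01$.

Outside this event, $\Sigma-G_\emptyset/q\preceq(\Sigma+I/p)/2$. Hence $\Sigma\preceq(I+G_\emptyset)/p$, which is equivalent to the claim. ∎

**Lemma 3.** *Let $R=\Phi(I+G)^{-1}\Phi^{\mathrm T}$, where $G$ is formed from a fixed set of indices and independent Bernoulli batches whose rates sum to $\bar p$. For every fixed vector $u$, we have $\mathbb E\|Ru\|^2\le16\|u\|^2/\bar p^2$.*

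*Proof.* Put $Q=(I+G)^{-1}$ and $v=\Phi^{\mathrm T}u$. Consider a bit $\xi_{i,x}$ of rate $p_i$, and let $Q^0,Q^1$ be the values of $Q$ when it is $0,1$. The Sherman–Morrison formula gives

$$\phi_x^{\mathrm T}Q^0v=(1+\phi_x^{\mathrm T}Q^0\phi_x)\,\phi_x^{\mathrm T}Q^1v.$$

The factor in parentheses lies in $[1,2]$, so $p_i\,\mathbb E(\phi_x^{\mathrm T}Qv)^2\le4\,\mathbb E[\xi_{i,x}(\phi_x^{\mathrm T}Qv)^2]$. Summing over $i$ and $x$,

$$\bar p\,\mathbb E\|Ru\|^2\le4\,\mathbb E\,v^{\mathrm T}QGQv\le4\,\mathbb E\,u^{\mathrm T}Ru\le4\|u\|\,(\mathbb E\|Ru\|^2)^{1/2}.\qquad∎$$

Unless stated otherwise, we now condition on a set $S_0$ satisfying Lemma 2. Then $\|R_A\|\le1/p$ and $(R_A)_{xx}\le1$ for every $A$. Put

$$\rho=\frac1{\lambda n}=\frac1{\sigma mp},\qquad\alpha=(K+\sigma I)^{-1}y,\qquad b_A=R_A\alpha.$$

Since $\|\alpha\|\le\sqrt l/\sigma$, Lemma 3 gives

$$\mathbb E\|b_A\|^2\le16\,l\rho^2\qquad(|A|\ge m).\tag{8}$$

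**Lemma 4.** *For $|A|=t\ge m$, we have $\mathbb E\|z_A\|^2\le l\,(5\rho/2)^{t-m}$.*

*Proof.* The case $t=m$ holds because $\|z_A\|\le\|y\|$. Let $t>m$, and put

$$v_i=(\Xi_i+\Xi_iR_{A-i}\Xi_i)\,z_{A-i}.$$

Multiplication by $I+G_A$ verifies the identity $Q_{A-i}\Phi^{\mathrm T}\Xi_iz_{A-i}=Q_A\Phi^{\mathrm T}\Xi_iv_i$.

Stack the matrices $\Xi_i\Phi$, $i\in A$, into $\Gamma$, and stack the vectors $v_i$ into $v$. The sum in (4) then equals $Mv$, where $M=\Phi Q_A\Gamma^{\mathrm T}$. Since $\Gamma^{\mathrm T}\Gamma\preceq G_A$,

$$MM^{\mathrm T}\preceq\Phi Q_AG_AQ_A\Phi^{\mathrm T}\preceq\Phi(I-Q_A)\Phi^{\mathrm T}\preceq\tilde K_A.$$

Therefore $\|(\tilde K_A+\sigma I)^{-1}M\|^2\le\sup_{u\ge0}u/(u+\sigma)^2=1/(4\sigma)$, and

$$\|z_A\|^2\le\frac1{4\sigma t^2p^2}\sum_{i\in A}\|v_i\|^2.\tag{9}$$

Fix all batches except $i$, and write $R=R_{A-i}$ and $z=z_{A-i}$. The coordinate $v_i(x)$ vanishes unless $\xi_{i,x}=1$. Given $\xi_{i,x}=1$, its mean is

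$$(1+(1-p)R_{xx})\,z(x)+p\,(Rz)(x),$$

and its variance is at most $p\sum_{x'}R_{xx'}^2z(x')^2$. The vector of means has norm at most $3\|z\|$. The variances sum to at most $\|z\|^2$, because $p(R^2)_{x'x'}\le R_{x'x'}\le1$.

Thus $\mathbb E\|v_i\|^2\le10p\,\mathbb E\|z_{A-i}\|^2$. By (9), each level multiplies the second moment by at most $10/(4\sigma tp)\le5\rho/2$. ∎

The next lemma allows general scores, so that it also covers label-blind sampling.

**Lemma 5.** *Let $\rho\le1/10$. In (7), use any scores $\pi_A(x)\ge0$ that depend on $\xi$ only through the batches in $A$, vanish only where $z_A$ does, and satisfy $\mathbb E\sum_x\pi_A(x)\le l$. With $0/0=0$, let*

$$M_t=\max_{|A|=t}\ \mathbb E\sum_x\frac{b_A(x)^2z_A(x)^2}{\pi_A(x)}.$$

*Then $\mathrm{Resample}(\lambda,s)$ makes at most $4s$ bit changes in expectation, and*

$$\mathbb E|\hat F-F(\lambda)|\le\Big(\frac2{sl}\sum_{t=m}^{2m-1}2^{t-m}M_t\Big)^{1/2}+\frac{4\rho}{\sqrt n}.\tag{10}$$

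*Proof.* For each $t$, the weights $w_A$ sum to one over the pairs $(A,i)$ with $|A|=t$ and $i\notin A$. Hence $\mathbb E\sum_{i,x}\gamma_{i,x}\le2l$. The process is stationary, and $\gamma_{i,x}$ is independent of $\xi_{i,x}$. The expected number of changes is therefore at most $2pT\cdot2l=4s$.

*Error identity.* We have $y^{\mathrm T}z_A=\alpha^{\mathrm T}(\tilde K_A+\sigma I)z_A+b_A^{\mathrm T}z_A$. The first term equals $lF(\lambda)$ for $|A|=m$, and is given by (4) otherwise. Substitute this into (5) and use $(t+1)\binom{2m}{t+1}=(2m-t)\binom{2m}t$. The result is

$$l\,(Z-F(\lambda))=f+b_{[2m]}^{\mathrm T}z_{[2m]},$$

where

$$f=\sum_{i,x}\Big(1-\frac{\xi_{i,x}}p\Big)h_{i,x},\qquad h_{i,x}=\sum_{A\not\ni i,\ |A|\ge m}w_A\,b_A(x)z_A(x).$$

By (8) and Lemma 4, $\mathbb E|b_{[2m]}^{\mathrm T}z_{[2m]}|\le4l\rho\,2^{-m}\le4l\rho/\sqrt n$. By stationarity, the same bound holds for its time average.

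*Time average of $f$.* Let $\operatorname{Var}_{i,x}$ denote the variance over the single bit $\xi_{i,x}$. The process has Dirichlet form $\mathcal D(g)=\sum_{i,x}\mathbb E[\gamma_{i,x}\operatorname{Var}_{i,x}g]$. Since $h_{i,x}$ does not depend on $\xi_{i,x}$, every function $g$ of $\xi$ satisfies

$$|\mathbb E[fg]|\le p^{-1/2}\sum_{i,x}\mathbb E\big[|h_{i,x}|(\operatorname{Var}_{i,x}g)^{1/2}\big]\le B\,\mathcal D(g)^{1/2},\tag{11}$$

where, by the Cauchy–Schwarz inequality over $A$,

$$B^2=\frac1p\,\mathbb E\sum_{i,x}\frac{h_{i,x}^2}{\gamma_{i,x}}\le\frac1p\sum_t2^{t-m}M_t.$$

Write $f=\sum_jf_j$, where the $f_j$ are orthogonal eigenfunctions of the generator with eigenvalues $-\omega_j\le0$. By (11), $f$ has no component with $\omega_j=0$. Taking $g=\sum_jf_j/\omega_j$ in (11) gives $\sum_j\mathbb Ef_j^2/\omega_j\le B^2$. Therefore

$$\mathbb E\Big(\frac1T\int_0^Tf(\xi(t))\,dt\Big)^2\le\frac2T\sum_j\mathbb Ef_j^2\int_0^\infty e^{-\omega_jt}\,dt\le\frac{2B^2}T.$$

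Since $pT=s/l$, this proves (10). ∎

The criterion-driven scores (6) meet the hypotheses of Lemma 5 by Lemma 4. For them, (8) gives $M_t\le16\,l\rho^2\,4^{m-t}$. Hence

$$\mathbb E|\hat F-F(\lambda)|\le\frac{12\rho}{\sqrt s}\qquad(\rho\le1/10,\ s\le n).\tag{12}$$

When $\rho>1/10$, we extrapolate from larger regularization parameters.

**Lemma 6.** *Let $0<\lambda_*\le\bar\lambda$, $k\ge1$ and $\lambda^{(j)}=\bar\lambda(1+j/k)^2$. There are explicit coefficients with $\sum_{j=1}^k|\theta_j|\le30^k$ such that*

$$\Big|F(\lambda_*)-\sum_j\theta_jF(\lambda^{(j)})\Big|\le2\exp\big(-k\sqrt{\lambda_*/\bar\lambda}\big).$$

*Proof.* By the spectral theorem, $F(\lambda)$ is the integral of $\lambda/(t+\lambda)$ against a measure of mass at most one on $t\ge0$. It suffices to approximate this function uniformly.

Put $r_j=\sqrt{\lambda^{(j)}}$ and $B(w)=\prod_j(r_j+w)/(r_j-w)$. Define a rational function $H$ by $H(-w^2)=(B(w)+B(-w))/2$. Since $|B|=1$ on the imaginary axis, $|H(t)|\le1$ for $t\ge0$. Also

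$$H(-\lambda_*)=\cosh\log B(\sqrt{\lambda_*})\ge\cosh\big(k\sqrt{\lambda_*/\bar\lambda}\big).$$

The function $\frac{\lambda_*}{t+\lambda_*}\big(1-\frac{H(t)}{H(-\lambda_*)}\big)$ therefore has the required accuracy. It vanishes at infinity, and its only poles are simple poles at $-\lambda^{(j)}$. So it equals $\sum_j\theta_j\lambda^{(j)}/(t+\lambda^{(j)})$, and taking residues gives

$$\theta_j=\frac{2\lambda_*}{(\lambda^{(j)}-\lambda_*)H(-\lambda_*)}\prod_{i\ne j}\frac{r_i+r_j}{r_i-r_j},\qquad|\theta_j|\le\frac{k\,(4k)^{k-1}}{(j-1)!\,(k-j)!}.$$

Thus $\sum_j|\theta_j|\le k(8k)^{k-1}/(k-1)!\le k(8e)^k/8\le30^k$. ∎

We now prove the three upper bounds. Reading all columns gives the bound $l$. At $\lambda=\lambda_*$ we have

$$\rho=\frac{2\tau}{\mu n}=C_1(d/n)^a,$$

where $C_1$ depends only on $a$. Each method below reads $O(n)$ columns in expectation on the good events. By Markov's inequality, it suffices to make the expected error a small multiple of $\varepsilon$, and aborting adds only a small failure probability. Let $C$ be a large constant.

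**Criterion-driven sampling.** Take $n=\lceil C\Psi\rceil$. If $\varepsilon\le d^{-1/2}$, then $n\ge Cd$ and $\rho\le1/10$. By (12), the expected error is $O(d^an^{-a-1/2})=O(\varepsilon/C)$.

Now let $\varepsilon>d^{-1/2}$, and put $L=\log d/\log(1/\varepsilon)>2$. The function $\varepsilon^{-L}/L^2$ increases for $L\ge2$, and $L\le\log d$. Hence

$$\Psi\ge d/L^2\ge\max\{\varepsilon^{-2}/4,\ \sqrt d/16\},\qquad\rho\le C_1L^2/C.$$

If $\rho\le1/10$, then (12) gives error $O(n^{-1/2})=O(\varepsilon/\sqrt C)$.

Otherwise $\bar\lambda/\lambda_*=10\rho>1$, and

$$\log(1/\varepsilon)\le k\le4\sqrt{10C_1/C}\,\log d.$$

The extrapolation error is at most $2\varepsilon^2$. The $k$ calls together make at most $4n$ changes in expectation. By (12), their total expected error is at most

$$1.2\cdot30^k\sqrt{k/n}\le1.2\,\varepsilon\,200^k/\sqrt n.$$

For large $C$ we have $200^k\le d^{1/4}$, so this is $O(\varepsilon/\sqrt C)$.

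**Label-blind sampling.** Take $n=\lceil Cd\,\varepsilon^{-2/(2a+1)}\rceil$, so that $\rho\le1/10$. Run $\mathrm{Resample}(\lambda_*,n)$ with the label-blind scores

$$\pi_A(x)=\frac12+\frac{l\,(H_A)_{xx}}{6d},\qquad H_A=\tilde K_A(\tilde K_A+\sigma I)^{-1}.$$

They sum to at most $l$, by (3) and $\tilde K_A\preceq K$. For $|A|=m$ we have $z_A=y-H_Ay$, so $z_A(x)^2\le2+2l(H_A)_{xx}\le12d\,\pi_A(x)$. Thus $M_m\le192\,d\,l\rho^2$.

For the higher levels, use $b_A(x)^2\le\alpha^{\mathrm T}R_A\alpha\le\alpha^{\mathrm T}R_\emptyset\alpha$. Lemma 3, applied to the random set $S_0$, gives

$$\mathbb E\,\alpha^{\mathrm T}R_\emptyset\alpha\le4\|\alpha\|^2/q\le n\rho^2/20.$$

So we may also condition on $\alpha^{\mathrm T}R_\emptyset\alpha\le5n\rho^2$, an event of probability at least $0.99$. Lemma 4 then gives $M_t\le10\,n\rho^2l\,(5\rho/2)^{t-m}$. By (10), the expected error is

$$O\big(\rho\sqrt{d/n}+\rho^{3/2}\big)=O\big((d/n)^{a+1/2}\big)=O(\varepsilon/C).$$

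**Plug-in.** After the reduction, draw one batch of rate $n/l$, with residual $R$ and approximation $\tilde K=K-R$. The resolvent identity shows that substituting $\tilde K$ changes $F$ by

$$l^{-1}(R\alpha)^{\mathrm T}\sigma(\tilde K+\sigma I)^{-1}y.$$

By Lemma 3, this has expectation at most $4\rho$. The ordinary Nyström matrix on all columns read, transformed as in the reduction, lies between $\tilde K$ and $K$. Its error is therefore no larger. Take $n=\lceil Cd\,\varepsilon^{-1/a}\rceil$. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1

We construct *models* on $l_0\le l$ points that satisfy Assumption 1 and have regularization parameter $\mu_0=\sigma_0/l_0$. Their diagonals do not depend on the hidden data.

To turn a model into an instance, repeat each point $\lfloor l/l_0\rfloor$ times, and pad with points having zero features and labels. Let $\eta\in[1/2,1]$ be the fraction of points that are not padding, and multiply the kernel by $\mu/(\eta\mu_0)$. By (2), the criterion becomes $\eta$ times that of the model, and the same holds for Nyström approximations. A method with error $\varepsilon$ thus yields one for the model with error $2\varepsilon$ and no more queries.

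The nonzero eigenvalues of $K/l$ are $\mu/\mu_0$ times those of the model's $K/l_0$. Since the rank is at most $l_0$, the instance is admissible whenever $\mu/\mu_0\le l_0^{1-a}/2$, that is,

$$\sigma_0\ge2(l_0/d)^a.\tag{13}$$

We also use one elementary fact. A sum of $N\ge1$ fair bits lies in any given interval of length $\sqrt N/4$ with probability at most $1/2$. This follows because its point probabilities are at most $\min\{1/2,N^{-1/2}\}$.

### Plug-in methods

Take $K=I$, $y=\mathbf 1$ and $\sigma_0=2(l_0/d)^a$. With any $c\le l_0/2$ distinct columns, the error is

$$\frac{1-c/l_0}{1+\sigma_0}\ge\frac1{2(1+\sigma_0)}.$$

This exceeds $2\varepsilon$ for a suitable $l_0\asymp\min\{l,d\,\varepsilon^{-1/a}\}$.

### Unrestricted methods with $\varepsilon\le d^{-1/2}$

Take $l_0=2N$, $y=\mathbf 1$ and $\sigma_0=\max\{1,2(l_0/d)^a\}$. Let $K$ have $N$ diagonal blocks $\left(\begin{smallmatrix}1&\omega_i\\\omega_i&1\end{smallmatrix}\right)$, where the $\omega_i\in\{0,1\}$ are independent fair bits. Then

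$$\mathcal C=\frac{\sigma_0}N\sum_i\frac1{1+\omega_i+\sigma_0}.$$

Each bit changes $\mathcal C$ by the same amount, which is at least $1/(6N\sigma_0)$. A column reveals one bit. After at most $N/2$ queries, the error is therefore $\gtrsim1/(\sigma_0\sqrt N)$ with probability at least $1/2$. Optimizing over $1\le N\le l/2$ gives, for all $\varepsilon\le\varepsilon_0$,

$$c_{\rm all}\gtrsim\min\big\{l,\ \varepsilon^{-2},\ d\,(\varepsilon\sqrt d)^{-2/(2a+1)}\big\}.\tag{14}$$

The third term is at most the second exactly when $\varepsilon\le d^{-1/2}$. This proves the claim in that range.

### Label-blind methods

If $d<3$ or $l<4$, the claim follows from (14). Otherwise let $g$ be the largest power of two not exceeding $\min\{d/3,l/4\}$. For $1\le N\le l/(4g)$, put

$$l_0=4Ng,\qquad\mu_0=1/g,\qquad\beta=N^{1-a}.$$

Let $H$ be a $g\times g$ orthogonal matrix with entries $\pm g^{-1/2}$. The model has two kinds of points.

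- Each row of $H$ is the feature vector of $2N$ *bulk points*.
- For each $j\in[g]$, group $j$ consists of $N$ pairs of points with features $(e_j,\sqrt\beta f)/\sqrt2$ and $(e_j,\sqrt\beta f')/\sqrt2$. The unit vectors $f,f'$ lie in a plane used by no other pair, and $\langle f,f'\rangle\in\{0,1\}$ is an independent fair bit.

The model's $K/l_0$ has trace at most $1$ and rank at most $3Ng$. Its eigenvalues after the first $g$ sum to at most $\beta$. Since $\mu/\mu_0\le3^{-a}g^{1-a}$, the resulting instance is admissible.

Choose $j\in[g]$ uniformly. Label the bulk points by the entries of $\sqrt g\,He_j$, and label all other points by zero. Problem (2) then decouples over the groups, and only group $j$ contributes. Write $w_j=\sqrt g\,t$, and let $\omega_1,\dots,\omega_N$ be the bits of that group. Minimizing first over the private planes gives

$$\mathcal C=\min_t\Big[\frac{(t-1)^2}2+(1+\chi)t^2\Big]=\frac{1+\chi}{3+2\chi},\qquad\chi=\sum_{i=1}^N\frac2{8N+\beta(1+\omega_i)}\le\frac14.$$

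Thus $\mathcal C$ is a monotone function of $\sum_i\omega_i$ with steps $\gtrsim\beta/N^2$.

The queries of a label-blind method are independent of $j$. If there are at most $Ng/10$ of them, then with probability at least $4/5$ at least $N/2$ bits of group $j$ remain unread. The error is therefore $\gtrsim N^{-a-1/2}$ with probability at least $2/5$. Choosing $N\asymp\min\{l/g,\varepsilon^{-2/(2a+1)}\}$ proves the claim.

### Unrestricted methods with $\varepsilon>d^{-1/2}$

We first show that the sign of a long product of rotations is hard to find. Let $D$ be large, $k=4\lceil400\log D\rceil$ and $u=e_1\in\mathbb R^D$. Let $U_1,\dots,U_k$ be independent Haar orthogonal matrices. Put $O_j=U_j\cdots U_1$ and $O_0=I$.

For a unit vector $v$, put $\zeta=\langle v,O_ku\rangle$. Under $\mathbb P_0$, the vector $v$ is uniform and independent of the matrices. Let $\mathbb P_\pm$ have density proportional to $e^{\pm8D\zeta}$ with respect to $\mathbb P_0$. By rotation invariance, the two normalizing constants agree, and the matrices have the same law under all three measures. The cap $\{\zeta\ge3/4\}$ has uniform measure at least $4^{-D}$ by a covering argument. Hence

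$$\mathbb P_\pm(\pm\zeta<1/2)\le(4/e^2)^D.\tag{15}$$

**Lemma 7.** *Consider an algorithm that is given $v$ and $U_1$. A query $(j,x)$ reveals row $x$ of $U_j$ and, if $j<k$, column $x$ of $U_{j+1}$. There is an absolute constant $r>0$ such that, with at most $rkD/8$ adaptive queries, the laws of the transcript under $\mathbb P_+$ and $\mathbb P_-$ have total variation distance $o(1)$ as $D\to\infty$.*

*Proof.* We may assume that the algorithm is deterministic.

*Incoherence.* Let $\mathcal I$ be the event that $|\langle O_i^{\mathrm T}f,O_j^{\mathrm T}f'\rangle|\le1/8$ for all $0\le i<j\le k$ and all unit vectors $f,f'$ with at most $rD$ nonzero entries. For fixed vectors, the absolute inner product exceeds $1/16$ with probability at most $2e^{-D/512}$. A union bound over supports and $1/4$-nets gives

$$\mathbb P(\mathcal I^c)\le2(k+1)^2(9e/r)^{2rD}e^{-D/512}=o(1)$$

for sufficiently small $r$.

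*Coupling.* The transcript $\mathcal T$ specifies $U_j$ on a subspace $V_j$. We have $V_1=\mathbb R^D$. For $j\ge2$, the space $V_j$ is spanned by the vectors $e_x$ with $(j-1,x)$ queried and the vectors $U_j^{\mathrm T}e_x$ with $(j,x)$ queried.

Under $\mathbb P_0$, given $\mathcal T$, the $U_j$ are independent and uniform subject to these specifications. This follows from Haar invariance by induction on the queries. Let $P_j$ project onto $V_j$. The vectors $z_j=O_ju$ therefore satisfy

$$z_j=U_jP_jz_{j-1}+\|P_j^\perp z_{j-1}\|\,\eta_j,\tag{16}$$

where, given $\mathcal T$, the $\eta_j$ are independent uniform unit vectors in $(U_jV_j)^\perp$. Explicitly, $\eta_j$ is the image under $U_j$ of the direction of $P_j^\perp z_{j-1}$. If that projection is zero, use a fixed direction in $V_j^\perp$. If $V_j^\perp=\{0\}$, put $\eta_j=0$.

Define $z'_j$ by (16), with the same $\eta_j$ but starting from $z'_0=-u$. By the symmetry of the $\eta_j$, the vector $z'_k$ has the same law as $-z_k$ given $\mathcal T$, under $\mathbb P_0$.

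*Contraction.* We claim that $\|z_k-z'_k\|\le2D^{-2}$ on $\mathcal I$. Put

$$s_j=O_j^{\mathrm T}z'_j,\qquad\Delta_j=\|s_j-u\|,\qquad W_j=\operatorname{span}\{O_j^{\mathrm T}e_x:(j,x)\text{ queried}\}.$$

The $s_j$ are unit vectors. For $j\ge2$, let $\Pi$ project onto $O_{j-1}^{\mathrm T}V_j=W_{j-1}+W_j$. Put $b=\Pi^\perp u$, $b'=\Pi^\perp s_{j-1}$ and $h=O_j^{\mathrm T}\eta_j$. Then $b=\|b\|h$ and $s_j=\Pi s_{j-1}+\|b'\|h$. Expanding the squares gives

$$\Delta_{j-1}^2-\Delta_j^2=2\|b\|\big(\|b'\|-\langle h,b'\rangle\big),\qquad\|s_j-s_{j-1}\|^2=2\|b'\|\big(\|b'\|-\langle h,b'\rangle\big).$$

Since $\|b'\|\le1$, it follows that

$$\Delta_{j-1}^2-\Delta_j^2\ge\|b\|\,\|s_j-s_{j-1}\|^2\ge0.\tag{17}$$

Divide the layers $1,\dots,k$ into consecutive blocks of four. At least $k/8$ blocks contain no layer with more than $rD$ queries. Let $\{j-1,j,j+1,j+2\}$ be such a block.

On $\mathcal I$, any five vectors $f_i$, one from each of $\mathbb Ru,W_{j-1},\dots,W_{j+2}$, satisfy $\|\sum_if_i\|^2\ge\frac12\sum_i\|f_i\|^2$. In particular, $\|b\|\ge1/\sqrt2$ at steps $j$, $j+1$ and $j+2$.

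We can write $s_j=tu+w$ with $t\ge0$ and $w\in W_{j-1}+W_j$. Since $\|s_j\|=1$, we have $|1-t|\le\|w\|$, and so $\Delta_j\le2\|w\|$. Also $s_{j+2}\in\mathbb Ru+W_{j+1}+W_{j+2}$, so the five-vector inequality gives $\|s_{j+2}-s_j\|^2\ge\|w\|^2/4$. Together with (17), these bounds give

$$\Delta_j^2\le16\|s_{j+2}-s_j\|^2\le46\,(\Delta_j^2-\Delta_{j+2}^2).$$

Each such block therefore multiplies $\Delta^2$ by at most $45/46$. Hence $\Delta_k^2\le4(45/46)^{k/8}\le4D^{-4}$, as claimed.

*Conclusion.* Let $E$ be an event determined by $\mathcal T$, which includes $v$. With $\mathcal Z$ the common normalizing constant,

$$\mathbb P_+(E\cap\mathcal I)\le\frac{e^{16/D}}{\mathcal Z}\,\mathbb E_0\big[\mathbf 1_E\,e^{8D\langle v,z'_k\rangle}\big]=e^{16/D}\,\mathbb P_-(E).$$

Thus $\mathbb P_+(E)-\mathbb P_-(E)\le\mathbb P(\mathcal I^c)+e^{16/D}-1=o(1)$. ∎

We now encode $\zeta$ in the criterion. Let $\sigma_0\le1/2$, let $\mathcal L$ be the Laplacian of the path on $\{0,\dots,k\}$, and put

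$$M=\mathcal L/2+\sigma_0I,\qquad g_j=(M^{-1})_{j0}.$$

Then $g_0\ge1/M_{00}\ge1$. Solving the recurrence shows that $g_j$ is proportional to $\cosh((k-j+\frac12)\vartheta)$, where $\cosh\vartheta=1+\sigma_0$. Hence

$$\delta:=g_k/g_0\ge e^{-k\vartheta}\ge e^{-k\sqrt{2\sigma_0}}.$$

The model has $l_0=3kD$ points and weights $w=(w_0,\dots,w_k)$ with $w_j\in\mathbb R^D$. Put $\beta=(kDg_0)^{-1/2}$.

- For each $(j,x)\in[k]\times[D]$, one point has prediction $(w_j-U_jw_{j-1})_x/\sqrt2$ and label $0$.
- There are $kD$ points with prediction $\beta\langle u,w_0\rangle$ and label $1$.
- There are $kD$ points with prediction $\beta\langle v,w_k\rangle$ and label $1$.

All features have norm at most one. Given $v$ and $U_1$, each kernel column can be computed from at most one query of Lemma 7.

Substitute $w_j=O_jw'_j$ in (2). The first kind of points and the ridge term together give the quadratic form $M\otimes I$, divided by $l_0$. Therefore

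$$l_0\,\mathcal C=\mathbf 1^{\mathrm T}\Big[\frac I{kD}+\beta^2\begin{pmatrix}g_0&\zeta g_k\\\zeta g_k&g_0\end{pmatrix}\Big]^{-1}\mathbf 1,\qquad\text{so}\qquad\mathcal C=\frac2{3(2+\zeta\delta)}.$$

If $|\zeta|\ge1/2$, then $|\mathcal C-1/3|\ge\delta/15$, and the side of $1/3$ gives the sign of $\zeta$. By (15) and Lemma 7, for large $D$, error below $\delta/15$ requires more than $rl_0/24$ columns.

It remains to choose the parameters. Put $N=\min\{l,\Psi\}\le d$. Fix a small constant $c_1$, and then a large constant $C_2$. If $N\le C_2\varepsilon^{-2}$, then (14) already gives $c_{\rm all}\gtrsim N$.

Otherwise take the largest $D$ with $l_0=3kD\le c_1N$. Then $l_0\asymp N$, $D\ge1/\varepsilon$ and $k\le2000\log d$. Set

$$\sigma_0=\frac{\log^2(1/\varepsilon)}{8k^2}\le\frac12.$$

Since $(l_0/d)^a\le c_1\log^2(1/\varepsilon)/\log^2d$, condition (13) holds for small $c_1$. Finally $\delta\ge\sqrt\varepsilon$, so $2\varepsilon<\delta/15$ when $\varepsilon_0$ is small. Hence $c_{\rm all}\gtrsim l_0\asymp N$, which completes the proof of Theorem 1. ∎
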